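# On the size of distributed linear programs for bargaining in exchange networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** The stable outcomes of an exchange network are the solutions of a distributed linear program with one variable per agent and per edge. Richert and Cortés obtain Nash bargaining outcomes by adding a nonlinear layer to a solver for this program. We ask whether a better linear program could replace that layer. We consider programs with local constraints, whose matrix and cost depend only on the graph, and whose right-hand side is affine in nearby edge weights. We prove that if every solution must be an exact Nash outcome, then on certain trees with $n$ agents and maximum degree three, some agent needs $\Omega(\log n)$ variables. This holds even if exactness is required only near one weight vector. For those trees and weights, the least number of variables shared across the central edge is $\Theta(\log n)$.

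## I. Introduction

In an exchange network, each agent closes a deal with at most one neighbor, and partners divide the weight of their edge. A Nash outcome is a choice of deals and divisions that is both stable and balanced. Richert and Cortés [1], [2] compute such outcomes in two layers. The first runs saddle-point dynamics on a linear program whose solutions are the stable allocations. The second balances the allocations by nonlinear dynamics, using the partners predicted by the first.

The first layer is a general solver for linear programs whose constraints respect the network [3]. One might therefore hope to drop the second layer by giving the solver a better program. *Is there a distributed linear program, with a bounded number of variables per agent and per edge, all of whose solutions are Nash outcomes?*

The obvious objections do not settle the question. The program only has to select one Nash outcome, so the set of all of them need not be convex. Moreover, with auxiliary variables, the solution of a linear program can be any piecewise linear function of its right-hand side [11]. We show that the answer is nevertheless negative when the weights enter through the right-hand side, as they do in [1].

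*Literature review.* Kleinberg and Tardos [4] compute Nash outcomes through a sequence of linear programs, and Bateni et al. [5] relate these outcomes to the nucleolus. Other local nonlinear dynamics appear in [6], [7]. The closest positive results express the nucleolus as the solution of one centralized linear program [8], [9]. Our general upper bound combines that idea with a representation of ordered sums from [10].

Work on extended formulations [12], [13] counts the inequalities of a whole program, whereas we count the variables that cross a cut. Our measure is closer to the dimension of message spaces [14], [15]. On our trees, however, the two sides can verify an outcome by agreeing on two real numbers, so the cost of verification is constant. One step of our proof is a cycle of inequalities of the kind used to show that a polyhedral subdivision is not regular [16]. We know of no earlier lower bound on the size of distributed linear programs for bargaining.

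*Statement of contributions.* We first study two parties who each hold a monotone polygonal curve with $N$ corners. We show that a linear program with these data in its right-hand side needs $\Omega(\log N)$ shared variables to locate the crossing exactly (Theorem III.3). The number of private variables and constraints and the size of the coefficients are unrestricted.

We then realize the curves in a bargaining tree, which gives the lower bound stated in the abstract (Theorem IV.2). Finally, we give two upper bounds. For the same trees and weights, $O(\log n)$ variables across the central edge suffice (Proposition IV.5). On any graph of bounded degree, $O(n)$ variables per agent suffice for all weights that admit a stable outcome (Proposition IV.6).

## II. Preliminaries

A *piecewise linear* function is continuous and has finitely many affine pieces. We use two standard facts. Such a function on a finite union of polytopes extends to one on the whole space. Such a function on the whole space is a difference of two maxima of finitely many affine functions. The next two lemmas are also standard.

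**Lemma II.1 (Perturbing the objective).** *Let $\mathcal F$ be a nonempty polyhedron, let $V(u)=\sup_{z\in\mathcal F}u\cdot z$, and let $\mathcal F(u)$ be the set of maximizers. If $V(u)$ is finite, then for all $u'$ near $u$ with $V(u')$ finite,*

$$\mathcal F(u')\subseteq\mathcal F(u),\qquad V(u')=V(u)+\max_{z\in\mathcal F(u)}(u'-u)\cdot z .$$

*Proof.* Generate $\mathcal F$ by finitely many points and rays. Points that are not optimal for $u$, and rays on which $u$ is negative, remain so for $u'$ near $u$. This gives the inclusion, which implies the formula. ∎

**Lemma II.2 (Lexicographic objectives).** *Given a matrix $A$ and costs $c_1,\dots,c_q$, there is a cost $c$ with the following property. For every $b$ such that $(c_1^Tx,\dots,c_q^Tx)$ attains a lexicographic minimum on $\{x: Ax=b,\ x\ge0\}$, the minimizers of $c^Tx$ are exactly the lexicographic minimizers.*

*Proof.* Up to scaling, $\ker A$ has finitely many nonzero vectors of minimal support, called circuits. Take $c=\sum_j\epsilon^jc_j$, with $\epsilon>0$ so small that on each circuit, $c$ has the sign of the first $c_j$ that does not vanish there.

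Let $x$ be a lexicographic minimizer and let $x'$ be feasible. Then $x'-x$ is a sum of circuits whose signs agree with its own [17]. Each is a feasible direction at $x$, so its cost vector is lexicographically nonnegative. Hence $c^Tx'\ge c^Tx$, with equality exactly when $c_j^Tx'=c_j^Tx$ for all $j$. ∎

## III. Linear programs across a cut

This section does not involve bargaining. Its result is applied in Section IV.

### A. Zigzags and their models

Let $N$ be odd and let $\sigma_0,\dots,\sigma_N$ alternate between $3$ and $5$, starting with either value. A *rising zigzag* is a list of *corners* $a=(a_1,\dots,a_N)\in(\mathbb R^2)^N$ such that

$$a_{i+1}-a_i\in\mathbb R_{\ge0}\,(1,\sigma_i),\qquad 1\le i<N .$$

Corners may coincide. Join them by segments, and continue with slope $\sigma_0$ on the left and $\sigma_N$ on the right. This gives the graph of an increasing function $\varphi_a$.

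A *falling zigzag* $\bar a$ and its decreasing function $\bar\varphi_{\bar a}$ are defined in the same way, with slopes alternating between $-3$ and $-5$. Once the two initial slopes are fixed, the rising and falling zigzags form polyhedral cones $\Omega$ and $\bar\Omega$. For $z\in\mathbb R^2$, we write $a+z$ for the translate of $a$ by $z$.

Let $\tau(a,\bar a)$ be the unique root of $\varphi_a-\bar\varphi_{\bar a}$. It is positively homogeneous in $(a,\bar a)$. The next definition describes the dual of a linear program that finds $\tau$ with $k$ shared variables, as the proof of Theorem IV.2 will show.

**Definition III.1 (Models).** Let $P,\bar P\subseteq(\mathbb R^2)^N\times\mathbb R^k$ be polyhedra, and put

$$\mathcal F=\{(p,\bar p,y):(p,y)\in P,\ (\bar p,y)\in\bar P\},\qquad V(a,\bar a)=\sup_{\mathcal F}\ (p\cdot a+\bar p\cdot\bar a).$$

The pair $(P,\bar P)$ is a *model of width $k$ with $N$ corners* if $V$ is finite on $\Omega\times\bar\Omega$, and $\tau$ is affine on every segment of $\Omega\times\bar\Omega$ on which $V$ is affine. •

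Let $Y$ be the projection of $\mathcal F$ on the $y$ coordinates. We may restrict $P$ and $\bar P$ to $y\in Y$, and replace $\mathbb R^k$ by the affine hull of $Y$. We always do so. The functions

$$F_a(y)=\max\{p\cdot a:(p,y)\in P\},\qquad \bar F_{\bar a}(y)=\max\{\bar p\cdot\bar a:(\bar p,y)\in\bar P\}$$

are then finite and concave on $Y$.

Write $\mathcal F(a,\bar a)$ for the set of maximizers defining $V(a,\bar a)$, and $Y(a,\bar a)$ for its projection on $y$. The sum $F_a+\bar F_{\bar a}$ is constant on the polyhedron $Y(a,\bar a)$. Since both terms are concave, both are affine there.

**Lemma III.2 (Zooming in).** *Let $N'$ be odd. Suppose that $N'$ consecutive corners of $a$ and $N'$ consecutive corners of $\bar a$ lie at one point $z$, and no other corner lies there. Then $\mathcal F(a,\bar a)$ induces a model with $N'$ corners and width $\dim Y(a,\bar a)$. If $N'=N$, its feasible set is $\mathcal F(a,\bar a)$ itself.*

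*Proof.* Because $F_a$ is affine on $Y(a,\bar a)$, the set

$$P'=\{(p,y)\in P: y\in Y(a,\bar a),\ p\cdot a=F_a(y)\}$$

is a polyhedron. Define $\bar P'$ likewise. The feasible set of $(P',\bar P')$ is $\mathcal F(a,\bar a)$.

Let $u$ be a zigzag with $N'$ corners whose slopes are those belonging to the given block of $a$. Extend it to $Eu\in\Omega$ by repeating its first corner before the block and its last corner after the block. Define $\bar E\bar u$ likewise.

For small $s\ge0$, the curves of $a+sEu$ and $su+z$ agree in a fixed neighborhood of $z$. The same holds for the falling curves. Together with Lemma II.1, this gives

$$\tau(a+sEu,\bar a+s\bar E\bar u)=\tau(a,\bar a)+s\,\tau(u,\bar u),$$

$$V(a+sEu,\bar a+s\bar E\bar u)=V(a,\bar a)+s\,V'(u,\bar u),$$

where $V'(u,\bar u)=\max_{\mathcal F(a,\bar a)}(p\cdot Eu+\bar p\cdot\bar E\bar u)$. One small $s>0$ works for all $(u,\bar u)$ in a given segment. Hence $V'$ is finite, and $\tau$ is affine on every segment on which $V'$ is. Applying $E^T$ to $p$ in $P'$ and $\bar E^T$ to $\bar p$ in $\bar P'$ gives the required model. ∎

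### B. A lower bound on the width

**Theorem III.3 (Width of a model).** *For any choice of initial slopes, every model with $N=13^m$ corners has width at least $m+1$.*

The proof divides each zigzag into thirteen blocks. If zooming in on some pair of blocks lowers the width, induction applies. If no zoom does, the dual solutions satisfy an impossible cycle of inequalities.

*Proof.* We use induction on $m$.

*Step 1: translations.* Put $\eta(p)=p_1+\dots+p_N\in\mathbb R^2$, so that

$$p\cdot(a+z)=p\cdot a+\eta(p)\cdot z .$$

Place all corners of both zigzags at $z$. The resulting value of $V$ is a finite convex function of $z\in\mathbb R^2$, and every maximizer supplies the subgradient $\eta(p)+\eta(\bar p)$. Apply Lemma III.2 with $N'=N$ at a point where this function is differentiable. This gives a model of no greater width in which

$$\eta(p)+\eta(\bar p)=g\quad\text{on }\mathcal F \tag{1}$$

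for a constant $g$. We work with this model and call its width $k$.

For fixed $y$, the vectors $p$ and $\bar p$ vary independently, so (1) shows that $\eta(p)$ depends only on $y$. Write $\eta(p)=(h(y),v(y))$. The graph of this function is a linear image of $P$ and hence convex. Therefore $h$ and $v$ are affine.

We claim that

$$v\text{ is not constant on }Y. \tag{2}$$

Otherwise $s\mapsto V(a+(0,s),\bar a)$ would be affine for all $a,\bar a$, and so would $s\mapsto\tau(a+(0,s),\bar a)$. Then $\varphi_a-\bar\varphi_{\bar a}$ would always be affine. This fails when all corners of $a$ are at $(0,0)$ and all corners of $\bar a$ are at $(1,0)$, because $N$ is odd.

In particular $k\ge1$, which settles the case $m=0$.

*Step 2: a zoom that lowers the width.* Let $m\ge1$. Divide each list of corners into $13$ consecutive blocks of $13^{m-1}$ corners. Let $\Omega_i\subseteq\Omega$ be the convex cone of zigzags whose entire $i$th block lies at the origin, and define $\bar\Omega_j$ likewise.

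Suppose that $\dim Y(a,\bar a)<k$ for some $(a,\bar a)\in\Omega_i\times\bar\Omega_j$. A small perturbation within this cone moves all other corners off the origin. By Lemma II.1, it does not enlarge $Y(a,\bar a)$. Lemma III.2 and the induction hypothesis then give $k-1\ge m$, as required.

It remains to rule out the other case:

$$Y(a,\bar a)\text{ has nonempty interior for all } i,j \text{ and all }(a,\bar a)\in\Omega_i\times\bar\Omega_j. \tag{3}$$

*Step 3: the two sides decouple.* Assume (3) and fix $a\in\Omega_i$. For $\bar a\in\bar\Omega_j$, let $\chi(\bar a)$ be the gradient of $F_a$ on the interior of $Y(a,\bar a)$.

If $\bar a'\in\bar\Omega_j$ is near $\bar a$, then $Y(a,\bar a')\subseteq Y(a,\bar a)$, and so $\chi(\bar a')=\chi(\bar a)$. Thus $\chi$ is constant on the connected set $\bar\Omega_j$. Moreover $\chi(0)=0$, because $F_a=F_a+\bar F_0$ is constant on $Y(a,0)$.

It follows that $F_a$, and hence also $\bar F_{\bar a}$, is constant on $Y(a,\bar a)$. A concave function that is constant on an open set attains its maximum there. Therefore every $(p,\bar p,y)\in\mathcal F(a,\bar a)$ satisfies

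$$p\cdot a=\max_{(p',y')\in P}p'\cdot a,\qquad \bar p\cdot\bar a=\max_{(\bar p',y')\in\bar P}\bar p'\cdot\bar a. \tag{4}$$

*Step 4: a cycle of inequalities.* The blocks have odd size, so the slopes between consecutive blocks alternate. Ignoring the first or the last block, we can number twelve consecutive blocks so that the slope after block $i$ is

$$s_i=3\ \ (i\text{ odd}),\qquad s_i=5\ \ (i\text{ even}),\qquad 1\le i\le 11 .$$

Do the same for the falling zigzag, with slopes $-s_j$.

Take a rising zigzag in which each block is collapsed to a point and consecutive blocks are at horizontal distance one. Let $a^i\in\Omega_i$ be its translate with block $i$ at the origin. Define $\bar a^j$ likewise. Then

$$a^i=a^{i+1}+(1,s_i),\qquad \bar a^j=\bar a^{j+1}+(1,-s_j).$$

Let $R_i$ and $\bar R_j$ be the two maxima in (4) for $a^i$ and $\bar a^j$, and put

$$\lambda_i=R_i-R_{i+1},\qquad \mu_j=g\cdot(1,-s_j)-\bar R_j+\bar R_{j+1}.$$

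For $1\le i,j\le12$, choose any $(p_{ij},\bar p_{ij},y_{ij})\in\mathcal F(a^i,\bar a^j)$. Write $h_{ij}=h(y_{ij})$ and $v_{ij}=v(y_{ij})$.

By (4), $p_{ij}\cdot a^i=R_i$, while $p_{ij}\cdot a^{i\pm1}\le R_{i\pm1}$. Subtracting gives the first line below. The same argument for $\bar p_{ij}$, together with (1), gives the second:

$$h_{ij}+s_iv_{ij}\ \ge\ \lambda_i\ \ge\ h_{i+1,j}+s_iv_{i+1,j}\qquad(i\le11), \tag{5a}$$

$$h_{ij}-s_jv_{ij}\ \le\ \mu_j\ \le\ h_{i,j+1}-s_jv_{i,j+1}\qquad(j\le11). \tag{5b}$$

Eliminating $h_{ij}$ and $h_{i+1,j+1}$ yields

$$v_{ij}\ \ge\ \frac{\lambda_i-\mu_j}{s_i+s_j}\ \ge\ v_{i+1,j+1}\qquad(i,j\le11). \tag{6}$$

Let $i\in\{1,3,5,7,9\}$. The two inequalities in (5a) that involve $y_{i+1,12}$, and the two that involve $y_{i+2,1}$, give respectively

$$2v_{i+1,12}\ge\lambda_{i+1}-\lambda_i,\qquad 2v_{i+2,1}\le\lambda_{i+1}-\lambda_{i+2}.$$

Combining these with (6), we obtain

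$$3(\lambda_i-\lambda_{i+2})\ \ge\ 6v_{i+2,1}-6v_{i+1,12}\ \ge\ (\lambda_{i+2}-\mu_1)-(\lambda_i-\mu_{11}).$$

Hence $4(\lambda_i-\lambda_{i+2})\ge\mu_{11}-\mu_1$. Put $\Delta=\lambda_1-\lambda_{11}$ and $\bar\Delta=\mu_{11}-\mu_1$. Summing over the five values of $i$ gives $4\Delta\ge5\bar\Delta$.

The system (5) is invariant under replacing $(h_{ij},v_{ij},\lambda,\mu)$ by $(-h_{ji},v_{ji},-\mu,-\lambda)$. So we also have $4\bar\Delta\ge5\Delta$, and consequently $\Delta+\bar\Delta\le0$.

On the other hand, (6) along the diagonal gives

$$\frac{\lambda_1-\mu_1}{6}\ \ge\ v_{22}\ \ge\ v_{33}\ \ge\dots\ge\ v_{11,11}\ \ge\ \frac{\lambda_{11}-\mu_{11}}{6}.$$

The first term minus the last is $(\Delta+\bar\Delta)/6\le0$, so equality holds throughout. The point $y_{22}$ was arbitrary in $Y(a^2,\bar a^2)$, and $\lambda_1,\mu_1$ do not depend on it. Thus the affine function $v$ is constant on a set with nonempty interior, which contradicts (2). ∎

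**Remark III.4 (Role of linearity).** The root $\tau$ minimizes $\int_0^t\varphi_a-\int_0^t\bar\varphi_{\bar a}$ over $t$. This is a sum of two convex piecewise quadratic functions, one known to each party. With such costs, one shared variable suffices. •

## IV. Bargaining in exchange networks

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph with $n$ agents and positive edge weights $w$. An *outcome* is a matching $M$ together with an allocation $\alpha\in\mathbb R^n$ such that $\alpha_i+\alpha_j=w_{ij}$ for $(i,j)\in M$ and $\alpha_i=0$ for unmatched $i$.

The *gap* of agent $i$ is $\alpha_i$, and the gap of edge $(i,j)$ is $\alpha_i+\alpha_j-w_{ij}$. The *margin* of a matched agent is the minimum of its own gap and the gaps of its unmatched edges. An outcome is *stable* if all gaps are nonnegative, *balanced* if partners have equal margins, and *Nash* if it is both. This restates [1, Definition IV.1].

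We use the following facts from [4]; see also [2].

- The matching of a stable outcome has maximum weight.
- If a stable outcome exists, as it does on every tree, then a Nash outcome exists.
- In that case, any maximum weight matching forms a stable outcome with any minimizer of $\sum_i\alpha_i$ subject to nonnegative gaps.

### A. Local formulations

**Definition IV.1 (Local and exact formulations).** An *$r$-local formulation* on $\mathcal G$ is a linear program

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b(w),\quad x\ge0, \tag{7}$$

together with an affine output map $(x,w)\mapsto\alpha$, such that:

1. every variable and every constraint is owned by an agent;
2. a variable occurs in a constraint only if their owners are within distance $r$;
3. each entry of $b(w)$ is an affine function of the weights of the edges that have an endpoint within distance $r$ of its owner;
4. $A$ and $c$ do not depend on $w$.

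All coefficients may depend on the whole graph. The formulation is *exact* on a set of weights if, for each $w$ in the set, (7) has a solution and every solution outputs the allocation of a Nash outcome. On a tree, a variable is *shared* across an edge if it occurs in constraints owned on both sides of that edge. •

The program for stable outcomes in [1] is $1$-local and has one variable per agent and per edge. Our main result shows that no formulation of comparable size is exact.

**Theorem IV.2 (Exact formulations need unboundedly many variables).** *For all integers $r\ge1$ and $m\ge0$, there exist*

- *a tree of maximum degree at most three with $n=O(13^m(m+r))$ agents,*
- *an edge of the tree, called the bridge, and*
- *integer weights $w^*$ with a unique maximum weight matching,*

*such that every $r$-local formulation that is exact on a neighborhood of $w^*$ shares at least $m+1$ variables across the bridge. In particular, some agent of degree two owns at least $(m+1)/(2r)$ variables. For fixed $r$, this is $\Omega(\log n)$.*

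### B. Trees whose Nash outcomes are crossings

Let $N=13^m$ and $L=(N+1)/2$. Let $\ell$ be the least odd positive integer such that $D=(3\ell-1)/2$ is at least $r+\log_2L$.

The network has two identical sides. Each side is a rooted tree whose nodes are *pairs*. A pair $e$ consists of an inner and an outer agent, joined by an edge of weight $w_e$. Unless $e$ is a root, its inner agent is joined to the outer agent of its parent by a *link* of weight $w'_e$. The bridge joins the inner agents of the two roots and has weight $w_0$.

The root is at level $1$. Pairs at levels $1,\dots,r$ have one child. Pairs at levels $r+1,\dots,D$ have one or two children, arranged so that level $D+1$ has exactly $L$ pairs. We call these $L$ pairs *taps*. Each tap is the first of a chain of $\ell$ pairs. The network has maximum degree at most three and at most $4L(D+\ell)$ agents.

Let $\nu_e$ be the number of pairs from $e$ to the end of a chain below it, counting both ends. Taps have $\nu_e=\ell$ and roots have $\nu_e=D+\ell$. Define $w^*$ by

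$$w_e=w'_e=\begin{cases}\ell+1,&e\text{ a tap},\\ 2(\nu_e+1),&\text{otherwise},\end{cases}\qquad\qquad w_0=2(D+\ell)+3 .$$

Give $\nu_e$ to the outer agent of each pair and $w_e-\nu_e$ to the inner agent. All allocations are then positive, and all links and the bridge have gap $1$. Hence the pairs form the unique maximum weight matching at $w^*$, and so also at all nearby weights.

**Lemma IV.3 (The gap of the bridge).** *For $w$ near $w^*$, the Nash outcome is unique and the following statements hold.*

(i) *The gap of the bridge is $1+\tau$, where $\tau$ is the root of $\varphi-\bar\varphi$ and*

$$\varphi(s)=3s+2\max_{1\le i\le L}\min\{s+\beta_i,\gamma_i\}.$$

*Here $\beta_i,\gamma_i$ are affine functions of $w_0$ and the weights on the left side, and they vanish at $w^*$. The function $-\bar\varphi$ has the same form for the right side.*

(ii) *Suppose that only the taps and their links differ from $w^*$, and that left tap $i$ has*

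$$w_e=(\ell+1)(1+\xi_i),\qquad w'_e=\ell+1+\xi_i+\ell\zeta_i .$$

*Then $\gamma_i=\zeta_i$ and $\beta_i=\zeta_i-\xi_i$. The same holds on the right.*

(iii) *The allocation on each side is a piecewise linear function of $\tau$ and the weights on that side.*

*Proof.* Define functions from the leaves upward. For a pair $e$ with children $f$, let

$$H_e(\theta)=\theta+\max\{0,\max_fO_f(\theta)\}.$$

Let $\theta_e^*$ solve $\theta+H_e(\theta)=w_e$. If $e$ is not a root, let

$$O_e(t)=w'_e-w_e+H_e(\min\{t,\theta_e^*\}).$$

Each $H_e$ is strictly increasing and each $O_e$ is nondecreasing. All these quantities are piecewise linear jointly in their arguments and the weights.

Consider a Nash outcome. Its matching consists of the pairs. Let $t_e$ be the gap of the link of $e$, or of the bridge if $e$ is a root. Let $\theta_e$ be the common margin of the two agents of $e$. We claim that

$$\alpha_e^{\rm out}=H_e(\theta_e),\qquad \theta_e=\min\{t_e,\theta_e^*\}. \tag{8}$$

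Assume (8) for the children $f$ of $e$. The definition of $t_f$ then gives

$$\alpha_e^{\rm out}=t_f+O_f(t_f). \tag{9}$$

So the increasing functions $\theta$ and $\theta+O_f(\theta)$ reach the value $\alpha_e^{\rm out}$ at $\alpha_e^{\rm out}$ and at $t_f$, respectively. Their maximum $H_e$ reaches it at the least of these points, which is the margin $\theta_e$. This proves the first identity in (8).

The margin of the inner agent gives $\theta_e=\min\{t_e,\ w_e-H_e(\theta_e)\}$, which is equivalent to the second identity. This proves the claim.

Let $\rho,\bar\rho$ be the roots. By (8), the gap $t$ of the bridge satisfies

$$t+w_0=w_\rho-H_\rho(\min\{t,\theta_\rho^*\})+w_{\bar\rho}-H_{\bar\rho}(\min\{t,\theta_{\bar\rho}^*\}). \tag{10}$$

The left side is strictly increasing in $t$ and the right side is nonincreasing, so $t$ is unique. Equations (8) and (9) then determine the allocation from the roots downward. This proves uniqueness and (iii).

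Now take $w$ near $w^*$ and $\theta=1+s$ near $1$. At $w^*$ we have $H_e(1)=O_e(1)=\nu_e$. Hence all $O_e(\theta)$ are positive, and $\theta_e^*>\theta$ for every pair other than a tap. For such a pair, $O_e(\theta)=w'_e-w_e+H_e(\theta)$.

At a tap, $H_e(\theta)$ therefore equals $\ell\theta$ plus an affine function of the weights. So $\theta^*_e$ is affine in the weights, and $O_e$ is the minimum of two affine functions with slopes $\ell$ and $0$ in $\theta$. In the setting of (ii), $\theta_e^*=1+\xi_i$ and

$$O_e(1+s)=\ell+\ell\min\{s+\zeta_i-\xi_i,\ \zeta_i\}.$$

Each of the $D$ levels above the taps takes a maximum and adds $\theta$. Any remaining changes of weight contribute additive affine terms, which we absorb into the coefficients $\beta_i,\gamma_i$ and their counterparts on the right. Near $t=1$, equation (10) with $t=1+s$ thus becomes

$$(2D+1)s+\ell\max_i\min\{s+\beta_i,\gamma_i\}+\ell\max_i\min\{s+\bar\beta_i,\bar\gamma_i\}=0 .$$

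Since $2D+1=3\ell$, this is the equation $\varphi(s)=\bar\varphi(s)$. Its root is near zero, so it gives the solution of (10). This proves (i) and (ii). ∎

### C. Proof of the lower bound

*Proof of Theorem IV.2.* Take a small rising zigzag $a$ with $N$ corners and initial slope $5$. Define $\xi_i,\zeta_i$ by $a_{2i-1}=(\xi_i,\,3\xi_i+2\zeta_i)$, and set the weights of the left taps as in Lemma IV.3(ii).

The function $3s+2\min\{s+\zeta_i-\xi_i,\zeta_i\}$ has its corner at $a_{2i-1}$, with slope $5$ on the left and $3$ on the right. It lies below $\varphi_a$ and agrees with $\varphi_a$ on the two pieces next to that corner. Hence $\varphi=\varphi_a$.

Encode a small falling zigzag $\bar a$ with initial slope $-5$ on the right side, after reflecting it in the horizontal axis. We obtain weights $w(a,\bar a)$ that are affine in $(a,\bar a)$, with $w(0,0)=w^*$. In their Nash outcome, the bridge has gap $1+\tau(a,\bar a)$.

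Consider an $r$-local formulation that is exact near $w^*$ and shares $k$ variables across the bridge. We construct a model of width at most $k$.

Split the constraints according to the side of their owner. The edges whose weights vary are at distance at least $2D>r$ from the opposite side. The two parts of the right-hand side therefore have the forms $b_0+Ba$ and $\bar b_0+\bar B\bar a$.

Let $(\pi,\bar\pi)$ be the corresponding dual variables. By complementary slackness, the optimal dual set at $w^*$ is described by one linear equation or inequality for each primal variable. Only the $k$ conditions belonging to shared variables involve both $\pi$ and $\bar\pi$. Let $y\in\mathbb R^k$ list the contributions of $\pi$ to those conditions, and define two polyhedra:

- $P$ consists of the points $(B^T\pi,y)$, where $\pi$ satisfies the conditions that involve it alone and has contributions $y$.
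- $\bar P$ consists of the points $(\bar B^T\bar\pi,y)$, where $\bar\pi$ satisfies all the other conditions when the contributions of $\pi$ are set to $y$.

Let $V$ be as in Definition III.1. Apply Lemma II.1 to the dual of (7). For small $(a,\bar a)\in\Omega\times\bar\Omega$, the optimal value of (7) equals its value at $w^*$ plus $V(a,\bar a)$. By homogeneity, $V$ is finite on all of $\Omega\times\bar\Omega$.

Suppose that $V$ is affine on a segment. By homogeneity of $V$ and $\tau$, we may scale the segment close to the origin. Choose solutions of (7) at its two endpoints. Their convex combinations are feasible along the segment. They are also optimal, since the optimal value is affine there. By exactness they output the Nash allocation, so $\tau$ is affine on the segment.

Thus $(P,\bar P)$ is a model, and Theorem III.3 gives $k\ge m+1$.

Finally, the owner of a shared variable is within distance $r$ of both sides. There are $2r$ such agents, and all have degree two. ∎

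**Remark IV.4 (Consequence for saddle-point dynamics).** The dynamics (5) of [1] keep one state for each variable, and every primal-dual solution is an equilibrium. Suppose they are applied to an $r$-local formulation and reach a Nash allocation from every initial condition, for all weights near $w^*$. Then the formulation is exact there, so for fixed $r$ some agent keeps $\Omega(\log n)$ states. The two-layer design of [1], [2] keeps a bounded number of states per agent on the same trees. •

### D. Upper bounds

The logarithm is the true order of the number of variables that must cross the bridge.

**Proposition IV.5 (The bound on the bridge is tight).** *The tree of Theorem IV.2 has a $1$-local formulation that is exact on a neighborhood of $w^*$ and shares $O(m+1)$ variables across the bridge.*

*Proof.* We first let the two sides find $\tau$ by exchanging $O(m+1)$ real numbers. Each number will be a piecewise linear function of the sender's weights and the earlier messages.

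The breakpoints of $\varphi$ are among the $L^2$ numbers $\gamma_i-\beta_j$. Their sorted list is piecewise linear in the weights. The left side runs a binary search on this list while maintaining an interval $I$ that contains $\tau$. Initially $I=[-1,1]$. One round is as follows.

1. The left side sends the point $q\in I$ nearest to the current entry of the list.
2. The right side returns $\bar\varphi(q)$. Put $\delta=\varphi(q)-\bar\varphi(q)$.
3. The left side intersects $I$ with the segment between $q$ and $q-\delta/6$. The search continues to the left if $\delta>0$, and to the right otherwise.

The new interval contains $\tau$, because $\varphi-\bar\varphi$ has slope at least $6$. If $\delta=0$, then $I$ shrinks to a point and both branches produce the same later messages. Hence the messages are continuous, and so piecewise linear.

If $\delta>0$, then $q$ is not the left endpoint of the old interval, so $q$ is at most the current entry. The new interval therefore lies to the left of all entries discarded in this round. The case $\delta<0$ is symmetric. After $O(m+1)$ rounds, no entry lies in the interior of $I$. So $\varphi$ is affine on $I$, with slope $3$ or $5$.

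The left side now sends the endpoints of $I$ and the values of $\varphi$ there. The right side computes where this line meets $\bar\varphi$, and returns the nearest point of $I$, which is $\tau$. For each of the two slopes, this operation is piecewise linear. The two cases overlap only when $I$ is a point, and there they agree. So the last message is also piecewise linear, and we extend it from a bounded box of data to the whole space. Each side then computes its allocation by Lemma IV.3(iii).

To obtain a linear program, use equality constraints along the edges to copy the weights of each side to its endpoint of the bridge. These two agents own all remaining variables. Following the idea of [11], write each message or output as $f_1-f_2$, where $f_1,f_2$ are maxima of affine functions of the sender's weights and earlier messages. Introduce variables $z_1\ge f_1$ and $z_2\ge f_2$, and set the message or output equal to $z_1-z_2$.

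Minimize the sums $z_1+z_2$ lexicographically, in the order of computation. This forces every value to be correct, and Lemma II.2 supplies a single cost. Only the messages are shared. Passing to standard form at most doubles their number. ∎

On a general graph, the second layer can be removed if the agents keep many variables.

**Proposition IV.6 (One program on every graph).** *Let $\mathcal G$ be connected with at least one edge, and let $K=|\mathcal V|+|\mathcal E|$. There is a $1$-local formulation that is exact on all weights admitting a stable outcome, in which agent $i$ owns $O(K\deg i)$ variables.*

*Proof.* Assign each of the $K$ gaps $g_f$ to an agent $o(f)$ that it involves, and require $g_f\ge0$. For $q=1,\dots,K$, give each agent a variable $\lambda_{q,i}\ge0$, and require these to agree across every edge. Add variables $d_{q,f}\ge0$ with $d_{q,f}\ge\lambda_{q,o(f)}-g_f$. For fixed $\alpha$, the maximum of

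$$\Theta_q=q\lambda_{q,1}-\sum_fd_{q,f}$$

is the sum of the $q$ smallest gaps [10].

First minimize $\sum_i\alpha_i$, and then maximize $\Theta_1,\dots,\Theta_K$ in order. The optimum is attained, because the first stage confines $\alpha$ to a compact set. Lemma II.2 again gives one cost for all weights.

An optimal $\alpha$ is stable with any maximum weight matching. Suppose two partners had unequal margins. A small transfer to the partner with the smaller margin would preserve feasibility and $\sum_i\alpha_i$. It would also raise the smallest of the gaps that change, and so improve the sorted list of gaps lexicographically. Hence $\alpha$ is balanced. ∎

**Remark IV.7 (Role of exactness).** For weights in a bounded set, approximate balance requires sharing only the allocations. In the last proof, replace the objectives $\Theta_q$ by the minimization of $\sum_f\Phi(g_f)$. Here $\Phi$ is convex and piecewise linear, with slope $-R^{-j}$ on $[j\epsilon,(j+1)\epsilon]$ throughout the range of the gaps, and $R$ exceeds the maximum degree. The same transfer shows that the margins of partners differ by at most $\epsilon$. The number of private variables in this program grows as $\epsilon$ decreases. •

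## V. Conclusions and future work

Stable outcomes have a local linear program with one variable per agent and per edge. We have shown that exact Nash outcomes have no program of comparable size when the weights enter affinely through the right-hand side. This already holds on trees of maximum degree three and near a single weight vector. For those trees and weights, $\Theta(\log n)$ variables across the central edge are necessary and sufficient.

Several questions remain open. Proposition IV.5 uses many variables away from the bridge, so on graphs of bounded degree the best bound per agent is only known to lie between $\Omega(\log n)$ and $O(n)$. Our lower bound also does not cover programs whose matrix or cost depends on the weights. Finally, Remark III.4 suggests asking whether a distributed convex quadratic program of bounded local size can produce Nash outcomes on every network.

## References

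[1] D. Richert and J. Cortés, "Distributed linear programming and bargaining in exchange networks," in *American Control Conference*, 2013.

[2] D. Richert and J. Cortés, "Distributed bargaining in dyadic-exchange networks," arXiv:1406.0533.

[3] D. Richert and J. Cortés, "Robust distributed linear programming," arXiv:1409.7140.

[4] J. Kleinberg and É. Tardos, "Balanced outcomes in social exchange networks," in *ACM Symposium on Theory of Computing*, pp. 295–304, 2008.

[5] M. Bateni, M. Hajiaghayi, N. Immorlica, and H. Mahini, "The cooperative game theory foundations of network bargaining games," in *International Colloquium on Automata, Languages and Programming*, pp. 67–78, 2010.

[6] Y. Azar, B. Birnbaum, L. E. Celis, N. R. Devanur, and Y. Peres, "Convergence of local dynamics to balanced outcomes in exchange networks," in *IEEE Symposium on Foundations of Computer Science*, 2009.

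[7] M. Bayati, C. Borgs, J. Chayes, Y. Kanoria, and A. Montanari, "Bargaining dynamics in exchange networks," arXiv:1004.2079.

[8] E. Kohlberg, "The nucleolus as a solution of a minimization problem," *SIAM Journal on Applied Mathematics*, vol. 23, 1972.

[9] J. Puerto and F. Perea, "Finding the nucleolus of any n-person cooperative game by a single linear program," *Computers & Operations Research*, vol. 40, 2013.

[10] W. Ogryczak and A. Tamir, "Minimizing the sum of the k largest functions in linear time," *Information Processing Letters*, vol. 85, 2003.

[11] A. B. Hempel, P. J. Goulart, and J. Lygeros, "Every continuous piecewise affine function can be obtained by solving a parametric linear program," in *European Control Conference*, 2013.

[12] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *Journal of Computer and System Sciences*, vol. 43, 1991.

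[13] C. Hertrich and G. Loho, "Neural networks and (virtual) extended formulations," arXiv:2411.03006.

[14] K. Mount and S. Reiter, "The informational size of message spaces," *Journal of Economic Theory*, vol. 8, 1974.

[15] H. Abelson, "Lower bounds on information transfer in distributed computations," *Journal of the ACM*, vol. 27, 1980.

[16] J. A. De Loera, J. Rambau, and F. Santos, *Triangulations: Structures for Algorithms and Applications*. Springer, 2010.

[17] R. T. Rockafellar, "The elementary vectors of a subspace of $R^N$," in *Combinatorial Mathematics and its Applications*, University of North Carolina Press, 1969.
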